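# Hessian-Corrected Momentum With Optimal Communication: A Tight Trade-Off Between Time and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hessian-vector products reduce the number of samples needed to find an ε-stationary point from $\varepsilon^{-4}$ to $\varepsilon^{-3}$. We determine what they save in communication. Suppose that $n$ clients sample from the same distribution, make one oracle call per round for $K$ rounds, and exchange $B$ bits in total. In dimension $d$, the optimal trade-off is $KB=\tilde\Theta(d\,\varepsilon^{-4})$ throughout the range $\varepsilon^{-2}+\varepsilon^{-3}/n\lesssim K\lesssim\varepsilon^{-3}$. Linear speedup therefore costs $\tilde\Theta(d/\varepsilon)$ bits per client. First-order methods need $\Omega(d/\varepsilon^2)$, and derivatives beyond the second give no further saving. The upper bound comes from a multi-scale form of Hessian-corrected momentum. The lower bound holds for all randomized interactive protocols, from logarithmic dimension on. Both bounds extend to heterogeneous clients, where they again match.

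## 1. Introduction

Distributed training spends communication to save time. With $n$ clients, one hopes to finish $n$ times sooner while transmitting as little as possible.

Second-order information is known to save time. Hessian-vector products lower the sample complexity of smooth nonconvex optimization from $\Theta(\varepsilon^{-4})$ to $\Theta(\varepsilon^{-3})$, and noisy derivatives of higher order do not lower it further [2, 3, 21].

Sadiev et al. [17] asked whether higher-order methods also communicate less. They combined Hessian-corrected momentum with error feedback and obtained a method that needs $\tilde{\mathcal O}(\varepsilon^{-3})$ iterations. They also announced a matching lower bound, although their text contains no proof of it.

Their method sends a message after every sample, so its communication complexity is simply its sample complexity. Once the two costs are counted separately, minibatching already reduces the number of messages to $\varepsilon^{-2}$ per client, and local steps or compression reduce it further [14, 15, 23]. This leaves the basic question open:

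*How many bits must be exchanged to reach an ε-stationary point in a given time, and how does the answer depend on the order of the oracle?*

We answer it up to logarithmic factors.

## 2. Preliminaries

**Problem formulation.** The task is to find $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$, where

$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(x;\xi)],\qquad x\in\mathbb R^d.$$

The clients are *identical* if they have the same function and the same oracle.

**Assumptions.** Norms of matrices and tensors are operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. We take $\varepsilon^2\le L\Delta$ throughout.

**Assumption 1** *Each $f_i$ is twice differentiable and $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f_i(0)\|\le G_0$.*

**Assumption 2** *Stochastic gradients and Hessians are unbiased, and*
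$$\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_g^2,\qquad \mathbb E\|\nabla^2f_i(x;\xi)-\nabla^2f_i(x)\|^2\le\sigma_h^2.$$

**Assumption 3** *For some $\delta\in[0,2L]$, we have $\|\nabla^2f_i(x)-\nabla^2f(x)\|\le\delta$ for all $i$ and $x$.*

The constant $G_0$ appears only inside logarithms. Assumption 3 with $\delta=2L$ is no restriction, so fully heterogeneous clients are included. We write

$$\bar L=L+\sigma_h,\qquad N=\frac{\bar L\Delta}{\varepsilon^2},\qquad N_\delta=\frac{\delta\Delta}{\varepsilon^2}.$$

**Protocols.** A protocol runs for $K$ rounds. In each round, every client may make one oracle call with a fresh sample, and then the clients communicate in steps. In a step, any client may post a binary message that everyone sees. The round ends after a silent step. Client 1 gives the final output.

A message costs its length plus a header of $\lceil\log_2(2nK)\rceil$ bits that names its sender and round. Local computation, memory and shared randomness are unlimited. We write $B$ for the worst-case expected total cost.

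This model makes broadcasts from a server free, which strengthens the lower bounds. Our algorithm uses only point-to-point messages and pays for both directions.

**Table 1:** Identical clients, $C\le n\le1/\varepsilon$, other parameters fixed, logarithms omitted. Methods marked † use two-point gradient differences under a smoothness assumption on the samples.

| Method | Work | Rounds $K$ | Communication per client |
|---|---|---|---|
| Minibatch SGD | | $\varepsilon^{-4}/n$ | $\varepsilon^{-2}$ vectors |
| ‖EF21-SGDM-HES‖ | [17] | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ compressed vectors |
| DASHA-MVR† | [23] | $\varepsilon^{-3}/n$ | $d\,\varepsilon^{-2}/\sqrt n$ coordinates |
| BVR-L-SGD†, CE-LSGD† | [14, 15] | $\varepsilon^{-3}/n$ | $n/\varepsilon$ vectors |
| Algorithm 1 | **This work** | $\varepsilon^{-3}/n$ | $d/\varepsilon$ bits |
| Lower bound, any order | **This work** | $\varepsilon^{-3}/n$ | $d/\varepsilon$ bits |

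## 3. New method and upper bounds

The building block is the randomized Hessian correction [17, 20],

$$Z_i(x,x')=\nabla^2f_i\big(qx'+(1-q)x;\xi\big)(x'-x),$$

where $q\sim U[0,1]$ and $\xi$ are fresh in every call. It is an unbiased estimate of $\nabla f_i(x')-\nabla f_i(x)$.

Client 1, the *leader*, takes normalized steps of length about $\gamma$. Alone, it can track the gradient to accuracy $\varepsilon$ for about $A_h=(\varepsilon/\bar L\gamma)^2$ steps. A longer stretch of $\tau$ steps needs a team of $\tau/A_h$ clients working for $\tau$ rounds. Each member needs only the two endpoints of the stretch and reports only once. The team therefore sends $1/A_h$ messages per round, *whatever its size*.

We run one team for every dyadic value of $\tau$. Large, slow teams handle the distant past, and small, fast teams cover the part of the path on which the large teams have not yet reported.

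The inputs are a horizon $T$, a stepsize $\gamma$, a precision $\zeta>0$, and time scales $A_h\in[1,\infty)$ and $A_\delta\in[1,\infty]$. Set $\tau_j=2^j\lfloor\min\{A_h,A_\delta\}\rfloor$, and let $J$ be the largest index with $\tau_J\le\min\{nA_h,\sqrt nA_\delta\}$. For $0\le j<J$, put

$$\mu_j=\frac{\tau_j}{A_h}+\frac{\tau_j^2}{A_\delta^2},\qquad w_j=\min\{J,2^{(J-j)/2}\},\qquad n_j=\min\{n,\lceil w_j\mu_j\rceil\}.$$

Let $n_J=n$ and $\eta=\tau_J/(nA_h)$.

For $0\le j\le J$ and $k\ge1$, *block* $(j,k)$ has endpoints $x^{(k-1)\tau_j}$ and $x^{k\tau_j}$. It opens in iteration $k\tau_j$ and closes in iteration $(k+1)\tau_j$. In iteration $t$, the closed blocks of level $j$ cover the path up to index

$$s_j=\max\{0,\ \tau_j(\lfloor t/\tau_j\rfloor-1)\}.$$

Finally, $\mathrm{rd}_\rho$ denotes rounding to the nearest point of $(\rho/\sqrt d)\mathbb Z^d$.

**Algorithm 1** Multi-scale Hessian-corrected momentum

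Set $x^0=0$. Each client reports the mean of $T$ stochastic gradients at $x^0$, and $v^0$ is the average of these reports. Here and below, reports are rounded by $\mathrm{rd}_{\zeta/(nA_h)}$. For $t=0,\dots,T-1$:

1. If $t\ge1$, the leader draws $z^t=Z_1(x^{t-1},x^t)$.
2. For each closing block $(j,k)$, every team member reports the sum of its corrections divided by $\tau_j$. Let $D_{j,k}$ be the average report. If $j=J$, the clients also report their mean gradients, with average $\hat g_k$, and the leader sets
$$v^k=(1-\eta)(v^{k-1}+D_{J,k})+\eta\,\hat g_k.$$
3. For each opening block $(j,k)$, the leader independently draws a uniformly random team of $n_j$ clients and sends them the two endpoints.
4. With the convention $0/0=0$, the leader computes
$$g^t=v^{s_J/\tau_J}+\sum_{j<J}\ \sum_{k:\ s_{j+1}<k\tau_j\le s_j}D_{j,k}+\sum_{r=s_0+1}^tz^r,\qquad x^{t+1}=\mathrm{rd}_\gamma\Big(x^t-\gamma\frac{g^t}{\|g^t\|}\Big).$$
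5. If a block of level $J$ is open, each client draws one correction $Z_i$ for it and one stochastic gradient at its later endpoint. A client that belongs to $\nu\ge1$ teams of open lower-level blocks picks one of them uniformly and draws the correction $\nu Z_i$ for it.

Output a uniformly random $\tilde x\in\{x^0,\dots,x^{T-1}\}$.

**Theorem 1 (Convergence and cost of Algorithm 1)** *Under Assumptions 1–3, Algorithm 1 takes at most $5T$ rounds and satisfies*

$$\mathbb E\|\nabla f(\tilde x)\|\le C\Big(\frac{\Delta}{\gamma T}+\bar L\gamma\sqrt{A_h}+\delta\gamma A_\delta+\frac{\sigma_g}{n\sqrt{A_h}}+\frac{\sigma_g}{\sqrt{nT}}+\zeta\Big),$$

*where the third term is absent if $\delta=0$. It transmits at most*

$$C\Big(n+\frac{T\log^2(2n)}{A_h}+\frac{\sqrt n\,T}{A_\delta}\Big)$$

*vectors in total. Each costs at most $Cd\log\big(2nTA_h(1+(G_0+\sigma_g+\bar L\gamma)/\zeta)\big)$ bits in expectation.*

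**Corollary 2** *For every*
$$K\ge K_{\min}:=C\Big(N+\frac{\sigma_gN}{n\varepsilon}+\frac{\sigma_g^2}{n\varepsilon^2}\Big),$$
*an ε-stationary point can be found in $K$ rounds with*
$$B=\tilde{\mathcal O}\Big(d\Big(\frac{N^2}{K}+\sqrt n\,N_\delta+n\Big)\Big).$$

The method can also be run without knowing the problem parameters, as in [17]. For $T\ge n^2$, take $\gamma=\gamma_0n^{1/3}T^{-2/3}$, $A_h=T^{2/3}n^{-4/3}$, $A_\delta=\sqrt{A_h}$ and $\zeta=(nT)^{-1/3}$. Theorem 1 then gives the rate $\mathcal O((nT)^{-1/3})$. For identical clients one may take $A_\delta=\infty$, and the cost is $\tilde{\mathcal O}(d\,(nT)^{1/3})$ bits per client on average.

## 4. Lower bounds

The lower bounds hold even if an oracle call returns the value and *all* derivatives of the sampled function at the query point. Define

$$\Lambda=\min\{\sigma_h,\ L\sigma_g/\varepsilon\}.$$

The value $\sigma_h=\infty$ covers first-order methods.

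**Theorem 3 (Lower bounds for all protocols)** *Let $d\ge C\log(2nKL\Delta/\varepsilon^2)$ and $G_0\ge C\varepsilon$. Suppose that a $K$-round protocol finds an ε-stationary point, at expected cost at most $B$, on every instance satisfying Assumptions 1–3.*

*(a) If $\sigma_g\ge C\varepsilon$, $\Lambda\Delta\ge C\sigma_g\varepsilon$ and $K\le c\Lambda\Delta\sigma_g/\varepsilon^3$, then*
$$KB\ge c\,d\Big(\frac{\Lambda\Delta}{\varepsilon^2}\Big)^2.$$
*This holds even if the clients are promised to be identical.*

*(b) If $n\ge C$ and $N_\delta\ge C\sqrt n$, then $B\ge c\,d\sqrt n\,N_\delta$. This holds even with exact oracles.*

Let $B^*(K)$ be the least cost achievable in $K$ rounds.

**Corollary 4 (The optimal trade-off)** *Let $d$ and $G_0$ be as in Theorem 3. Assume $L\le\sigma_h\le L\sigma_g/\varepsilon$, $\sigma_g\ge C\varepsilon$, $N\ge C\sigma_g/\varepsilon$ and $n\ge C$. For $K_{\min}\le K\le cN\sigma_g/\varepsilon$,*

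$$B^*(K)+nd=\tilde\Theta\Big(d\Big(\frac{N^2}{K}+\sqrt n\,N_\delta+n\Big)\Big).$$

*For identical clients,*

$$K\cdot B^*(K)=\tilde\Theta\Big(d\,\frac{\sigma_h^2\Delta^2}{\varepsilon^4}\Big).$$

The last product depends on neither $n$ nor $\sigma_g$, apart from logarithms. We note four consequences for identical clients, with the problem parameters fixed and $\varepsilon\to0$.

- **The second order helps.** For first-order methods, Theorem 3(a) gives $KB=\Omega(d\varepsilon^{-6})$. Linear speedup thus costs them $\Omega(d/\varepsilon^2)$ bits per client, against $\tilde\Theta(d/\varepsilon)$ with Hessian-vector products.
- **Higher orders do not.** Impose any fixed positive bounds on finitely many higher derivatives and on their variances. Then $KB=\Omega(d\varepsilon^{-4})$ still holds whenever $K\varepsilon^3$ is below a constant depending on those bounds.
- **The first speedup is expensive.** One client solves the problem silently in $\mathcal O(\varepsilon^{-3})$ rounds. Finishing sooner by a sufficiently large constant factor already costs $\Omega(d/\varepsilon)$ bits.
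- **The time bound is optimal.** One client can simulate $n$ clients in $nK$ rounds with $B=0$. Theorem 3(a) therefore gives $K=\Omega(\varepsilon^{-3}/n)$ for all protocols and all oracle orders.

The same trade-off holds for two-point variance reduction under mean-squared smoothness (Appendix E.2).

## 5. Conclusion

Second-order information improves the product of time and bits from $d\varepsilon^{-6}$ to $d\varepsilon^{-4}$, and noisy derivatives of higher order cannot improve it again. Heterogeneity adds a separate cost of $d\sqrt n\,\delta\Delta/\varepsilon^2$ bits.

Logarithmic gaps remain. When $0<\sigma_h\ll L$, our bounds match in $\varepsilon$, $n$, $d$ and $K$, but not in the ratio $L/\sigma_h$. The model also counts total traffic only, and does not charge for latency or for congestion at the leader.

## Appendix A. Related work

**Second-order momentum.** Variance reduction by Hessian-vector products is studied in [2, 19, 20, 21], and is combined with EF21 [16] in [17, 18]. The update of $v^k$ in Algorithm 1 is this momentum, applied to a subsequence of the iterates. The sample bounds of [19] are also tight under the condition $L\le\sigma_h$.

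**Local steps and compression.** The closest upper bounds are those in Table 1. Letting one client take the steps under Hessian similarity comes from [14, 15]. In their full-participation methods, all clients take part in each synchronization. Replacing this by teams of different sizes saves a factor of $n$, up to logarithms.

**Multi-scale estimators.** Sums of gradient differences over nested time scales appear in nested variance reduction [25] and in private optimization [4]. Here the scales run concurrently on different clients, and each reports with a delay equal to its own length.

**Lower bounds.** The argument that a method must discover hidden directions one at a time follows [3, 8]. The distributed bounds of [11, 15, 22] count rounds or time for restricted classes of algorithms or compressors. Bit lower bounds for convex problems appear in [12, 13]. Hidden valleys are used in [7, 24]. Our construction nests valleys at many scales, so that every hidden direction uses the full dimension while the smoothness stays bounded.

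**Distributed estimation.** Lemma 6 belongs to the line of work in [5, 6]. Its first step is the Fisher information bound of [5] combined with a logarithmic Sobolev inequality, as in [1]. Its second step extends this to many private guesses by many clients.

## Appendix B. Contributions

- **New method.** Algorithm 1 achieves linear speedup for identical clients with $\tilde{\mathcal O}(d/\varepsilon)$ bits per client. The best earlier bound we know is $d\min\{n/\varepsilon,\ \varepsilon^{-2}/\sqrt n\}$ coordinates.
- **Unrestricted lower bounds.** Theorem 3 counts bits. It makes no assumption on the form of the iterates, the messages or the communication schedule.
- **The role of the oracle order.** The optimal trade-off improves from order one to order two and is the same for all higher orders.

## Appendix C. Technical Lemmas

**Basic facts.** We have $\|\mathrm{rd}_\rho(z)-z\|\le\rho/2$. An integer $k$ has a prefix code of length $C\log(2+|k|)$. By concavity, $\mathrm{rd}_\rho(z)$ can therefore be encoded in

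$$Cd\log(2+\|z\|/\rho)\ \text{ bits}.\tag{1}$$

The fundamental theorem of calculus and Assumptions 1–2 give

$$\mathbb EZ_i(x,x')=\nabla f_i(x')-\nabla f_i(x),\qquad\mathbb E\|Z_i(x,x')\|^2\le\bar L^2\|x'-x\|^2.\tag{2}$$

For $\theta\sim\mathcal N(0,I_D/D)$ and smooth $g>0$, the logarithmic Sobolev inequality [10] states that

$$\mathbb E\Big[g(\theta)\ln\frac{g(\theta)}{\mathbb Eg(\theta)}\Big]\le\frac1{2D}\,\mathbb E\big[g(\theta)\|\nabla\ln g(\theta)\|^2\big].\tag{3}$$

The next lemma adapts the descent inequality of [9] to rounded steps.

**Lemma 5** *The iterates of Algorithm 1 satisfy $\|x^{t+1}-x^t\|\le\frac32\gamma$ and*
$$f(x^{t+1})\le f(x^t)-\tfrac\gamma2\|\nabla f(x^t)\|+2\gamma\|g^t-\nabla f(x^t)\|+\tfrac98L\gamma^2.$$

**Proof** For all vectors $p,g$, we have $\langle p,g/\|g\|\rangle\ge\|g\|-\|g-p\|\ge\|p\|-2\|g-p\|$. Rounding changes the step by at most $\gamma/2$. Substitute both facts into the smoothness inequality. ■

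**Lemma 6** *There is an absolute constant $c_1>0$ with the following property. Let $\theta\sim\mathcal N(0,I_D/D)$. Given $\theta$, let $X_1,\dots,X_n$ be independent, each consisting of $\tau$ independent samples from $\mathcal N(\theta,mI_D/D)$. Let $\Pi$ be a function of $(X_1,\dots,X_n)$ that takes at most $e^h$ values and whose level sets are product sets. Suppose that each client $i$ computes $Q$ vectors from $(X_i,\Pi)$, and that*

$$\tau\le c_1m,\qquad h\tau\le c_1Dm,\qquad\ln(2nQ)\le c_1D.$$

*Then, with probability at least $0.95$, every computed vector $v$ satisfies $\langle\theta,v\rangle\le\|v\|/4$.*

**Proof** Write $\{\Pi=\pi\}=\prod_iA_i(\pi)$, ignoring null sets. Put $p_i(\theta,\pi)=\mathbb P_\theta(X_i\in A_i(\pi))$, so that $\mathbb P_\theta(\pi)=\prod_ip_i(\theta,\pi)$.

**Step 1) The transcript carries little information.** The score $U_i$ of $X_i$ has law $\mathcal N(0,s^2I)$ with $s^2=\tau D/m$, and $\nabla_\theta\ln p_i=\mathbb E_\theta[U_i\mid X_i\in A_i]$. For any vector $e$, Jensen's inequality gives

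$$\exp\langle e,\nabla\ln p_i\rangle\le\exp(s^2\|e\|^2/2)/p_i.$$

Optimizing over $e$ yields $\|\nabla\ln p_i\|^2\le2s^2\ln(1/p_i)$.

Given $\theta$ and $\Pi$, the inputs remain independent. Hence $\mathbb E_\theta\langle\nabla\ln p_i,\nabla\ln p_j\rangle=\mathbb E_\theta\langle U_i,U_j\rangle=0$ for $i\ne j$. Therefore

$$\mathbb E_\theta\|\nabla\ln\mathbb P_\theta(\Pi)\|^2\le2s^2\,\mathbb E_\theta\ln\frac1{\mathbb P_\theta(\Pi)}\le2s^2h.$$

Let $\iota=\ln(\mathbb P_\theta(\Pi)/\mathbb P(\Pi))$. Applying (3) to $g=\mathbb P_\theta(\pi)$ and summing over $\pi$ gives $\mathbb E\iota\le h\tau/m\le c_1D$. Since $\mathbb Ee^{-\iota}\le1$, the negative part of $\iota$ has mean at most $1$. For small $c_1$, Markov's inequality gives

$$\mathbb P(\iota>D/200)\le200(c_1+1/D)\le0.02.$$

**Step 2) Private data add little.** Let $Y_i=(d\mathbb P_\theta/d\mathbb P_0)(X_i)$ and $Y_i'=p_i(0,\Pi)/p_i(\theta,\Pi)$. Then

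$$\mathbb EY_i=\mathbb Ee^{\tau D\|\theta\|^2/m}=(1-2\tau/m)^{-D/2}\le e^{2c_1D}.$$

Also $\mathbb EY_i'=1$, because $p_i(0,\pi)\prod_{j\ne i}p_j(\theta,\pi)$ is a probability distribution in $\pi$.

Define a reference law for $(\theta,\Pi,X_i)$ as follows. Draw $\theta$ and $\Pi$ independently from their marginals, and then draw $X_i$ from $\mathbb P_0$ conditioned on $A_i(\Pi)$. The true law has density $e^\iota Y_iY_i'$ with respect to this one. Under the reference law, $\theta$ is independent of client $i$'s vectors, so each vector violates the conclusion with probability at most $e^{-D/32}$.

Split according to whether $e^\iota$, $Y_i$ or $Y_i'$ exceeds $e^{D/200}$. The total failure probability is at most

$$0.02+2n\,e^{2c_1D-D/200}+nQ\,e^{3D/200-D/32},$$

which is below $0.05$ for small $c_1$. ■

## Appendix D. Upper Bounds

**Lemma 7** *The schedule satisfies $J\le\log_2(2n)$ and*

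$$\sum_{j<J}n_j\le6n,\qquad\sum_{j<J}\frac{\mu_j}{n_j}\le6,\qquad\sum_{j\le J}\frac{n_j}{\tau_j}\le C\Big(\frac{\log^2(2n)}{A_h}+\frac{\sqrt n}{A_\delta}\Big).$$

**Proof** We have $\tau_0\ge\frac12\min\{A_h,A_\delta\}$, so $2^J\le2n$. In particular $J\le n$. Also $\mu_j\le2n\,2^{j-J}$.

The first sum is bounded using $n_j\le1+2n\,2^{(j-J)/2}$. The second is bounded using

$$\frac{\mu_j}{n_j}\le\frac1{w_j}+\frac{\mu_j}n\le\frac1J+2^{(j-J)/2}+2^{1+j-J}.$$

For the third, each $j<J$ satisfies

$$\frac{n_j}{\tau_j}\le\frac1{\tau_j}+\frac J{A_h}+2^{(j-J)/2}\frac{\sqrt n}{A_\delta},$$

and the maximality of $J$ gives $n/\tau_J\le2/A_h+2\sqrt n/A_\delta$. ■

**Lemma 8** *For every $t$,*
$$\mathbb E\|g^t-\nabla f(x^t)\|\le C\Big(\bar L\gamma\sqrt{A_h}+\delta\gamma A_\delta+\frac{\sigma_g}{n\sqrt{A_h}}+\frac{\sigma_g}{\sqrt{nT}}+\zeta\Big).$$

**Proof** We have $s_j-s_{j+1}\in\{0,\tau_j,2\tau_j\}$ and $t-s_0<2\tau_0$. Thus $g^t$ uses a deterministic set of closed blocks, with at most two at each level $j<J$. If every estimate in $g^t$ were exact, the sum would telescope to $\nabla f(x^t)$. By Lemma 5, the endpoints of a level-$j$ block are at most $\frac32\gamma\tau_j$ apart. We bound the sources of error separately.

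**Step 1) Rounding.** Rounding the reports changes $v^k$ by at most $\zeta/(nA_h\eta)\le\zeta$. It changes the block sum by at most $2J\zeta/(nA_h)\le2\zeta$. In the remaining steps we consider the unrounded reports along the actual iterates.

**Step 2) Momentum.** Let $e_0,e_l^D,e_l^G$ be the errors of $v^0,D_{J,l},\hat g_l$. Then

$$v^k-\nabla f(x^{k\tau_J})=(1-\eta)^ke_0+\sum_{l=1}^k(1-\eta)^{k-l}\big((1-\eta)e^D_l+\eta e^G_l\big).$$

The endpoints of a block are fixed before its samples are drawn. The errors of individual oracle calls are therefore martingale differences, and here they have deterministic weights. By (2), the second moment is at most

$$\frac{\sigma_g^2}{nT}+\frac1\eta\Big(\frac{C\bar L^2\gamma^2\tau_J}n+\frac{\eta^2\sigma_g^2}{n\tau_J}\Big)=\frac{\sigma_g^2}{nT}+C\bar L^2\gamma^2A_h+\frac{\sigma_g^2}{n^2A_h}.$$

**Step 3) Choice of teams.** For a block of level $j<J$, compare the team's average true gradient difference with the gradient difference of $f$. The team is drawn after the endpoints are fixed. This error thus has conditional mean zero and, by Assumption 3, second moment at most $C\delta^2\gamma^2\tau_j^2/n_j$. Ordered by the time of drawing, these errors are martingale differences.

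**Step 4) Sampling within teams.** Fix a client and an iteration, and condition on the past, including the current teams. The weight $\nu$ makes the client's contribution to each of its blocks unbiased. Only one contribution is nonzero. The variance of its total contribution to $g^t$ is therefore at most

$$\sum\frac{\nu\bar L^2(\frac32\gamma\tau_j)^2}{(n_j\tau_j)^2},$$

where the sum is over its blocks that occur in $g^t$. The centered contributions are orthogonal across clients and iterations.

By independence of the teams and Lemma 7, $\mathbb E[\nu\,\mathbf 1\{\text{the client is in a given level-}j\text{ team}\}]\le7n_j/n$. Summing over $n$ clients and $\tau_j$ iterations gives $C\bar L^2\gamma^2\tau_j/n_j$ per block.

Steps 3 and 4 together contribute a second moment of at most

$$C(\bar L^2\gamma^2A_h+\delta^2\gamma^2A_\delta^2)\sum_{j<J}\frac{\mu_j}{n_j}\le C(\bar L^2\gamma^2A_h+\delta^2\gamma^2A_\delta^2).$$

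**Step 5) The leader.** The sum of the $z^r$ equals $\nabla f_1(x^t)-\nabla f_1(x^{s_0})$ plus a martingale with second moment at most $C\bar L^2\gamma^2\tau_0$. Replacing $f_1$ by $f$ costs at most $3\delta\gamma\tau_0$. Since $\tau_0\le\min\{A_h,A_\delta\}$, the lemma follows. ■

### D.1. Proof of Theorem 1

Sum Lemma 5 over $t$, divide by $\gamma T/2$, and apply Lemma 8. The term $L\gamma$ is absorbed because $A_h\ge1$.

Initialization takes $T$ rounds and $n$ vectors. Each iteration takes at most four calls per client. Level $j$ opens at most $T/\tau_j$ blocks, each costing at most $4n_j$ vectors, so Lemma 7 bounds the number of vectors.

The iterates lie on the grid of $\mathrm{rd}_\gamma$ and have norm at most $\frac32\gamma T$. Each report has expected norm at most $G_0+\sigma_g+C\bar L\gamma T$. The bound on bits follows from (1) and Jensen's inequality. ■

### D.2. Proof of Corollary 2

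Let $\varepsilon'=c\varepsilon$ and $T=\lfloor K/5\rfloor$, and choose

$$\gamma=\frac{\Delta}{\varepsilon'T},\qquad A_h=\Big(\frac{\varepsilon'}{\bar L\gamma}\Big)^2,\qquad A_\delta=\frac{\varepsilon'}{\delta\gamma},\qquad\zeta=\varepsilon'.$$

Then $A_h\asymp(K/N)^2$ and $A_\delta\asymp K/N_\delta$. The condition $K\ge K_{\min}$ makes both at least $1$, and makes each of the six error terms in Theorem 1 at most $\varepsilon'$. The number of vectors is $\mathcal O(n+N^2\log^2(2n)/K+\sqrt nN_\delta)$. ■

## Appendix E. Lower Bounds

We construct a function with $S$ hidden vectors $u_1,\dots,u_S\in\mathbb R^D$, where $D=d-1$. A method must learn them in order, each to constant correlation.

Write $x=(t,y)\in\mathbb R\times\mathbb R^D$, and think of the coordinate $t$ as time. The function increases in $t$, except along a valley in which it decreases. The valley repeatedly narrows to a hidden opening and then widens again. A deep, narrow opening would have large curvature, so we store the depth in nested wells of different widths.

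**Wells.** Let $\chi$ equal $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. In between, let

$$\chi(s)=\Big(1+\exp\Big(\frac1{s-1/3}-\frac1{2/3-s}\Big)\Big)^{-1}.$$

This function is smooth and satisfies $\chi(1-s)=1-\chi(s)$ and $\chi'\ge\chi(1-\chi)$.

A *well* with center $p$, radius $\rho$ and depth $H$ is the term $Ha$, where $a=1-\chi(\|y-p\|/\rho)$. All three parameters may depend on $t$. Its *core* is the ball $\|y-p\|<\rho/3$, on which $a=1$. Its *support* is the ball $\|y-p\|\le2\rho/3$. The *background* is a special well with $a\equiv1$.

At each time the wells form a stack, from the background to the innermost well. A well's *parent* is its predecessor in the stack.

**Moves.** Fix $\Theta=100$, $b=200$ and $S=b^{\bar l}$ for an integer $\bar l\ge0$. A move of level $l$ occupies an interval $[t_0,t_0+\Theta^l]$, with local time $s=(t-t_0)/\Theta^l$. Parameters that are not mentioned stay fixed.

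- **Birth($l$).** Let $P$ be the center of the innermost well. Add a new innermost well with radius $\Theta^l$, center $P+\Theta^lu$ and depth $0$. If $l\ge1$, take $u=0$. In the $k$-th birth of level $0$, take $u=u_k$ and write $P_{k-1}$ for $P$. The new well deepens at rate $2\chi(s)$ and its parent at rate $2(1-\chi(s))$.
- **Transfer($l$).** Let $H^*$ be the depth of the innermost well's parent at $t_0$. By local time $s$, an amount $H^*\chi(s)$ of this depth has passed to the innermost well, which also deepens at rate $2$. At the end, the emptied parent is removed.
- **Growth($l$).** The innermost well deepens at rate $2$. Its radius is $\rho=\Theta^l+(\Theta^{l+1}-\Theta^l)\chi(s)$ and its center is $P_{k-1}+\rho u_k$, where $u_k$ is the most recently used hidden vector.

Define **Cycle($l$)** as the following sequence: Birth($l$), then $b$ copies of Cycle($l-1$) if $l\ge1$, then Transfer($l$), then Growth($l$).

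For $t\le0$ there is only the background, with depth $2t$. From time $0$, perform Birth($\bar l+1$) with $P=0$, followed by Cycle($\bar l$), ending at a time $t^*$. After that, the innermost well deepens at rate $2(1-\chi(t-t^*))$.

The following facts hold by induction on $l$. Cycle($l$) uses $b^l$ hidden vectors and has duration $\ell_l=3\sum_{i\le l}\Theta^ib^{l-i}\in[3b^l,6b^l]$. It starts with an innermost well of radius $\Theta^{l+1}$ and replaces it by a well of the same radius that is deeper by $2\ell_l$. That new well comes from the cycle's last level-$0$ birth. All other wells are unchanged.

Consequently $t^*\le CS$, $P_0=0$, and

$$P_k=P_{k-1}+R_ku_k,\qquad R_k=\Theta^{1+\max\{l:\ b^l\mid k\}},$$

where this formula also defines $P_S$.

**The function.** Let $\Phi=t-\sum Ha$, where the sum is over all wells. Fix a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[\frac13,\frac23]$. Fix a smooth radial cutoff $\omega$, with values in $[0,1]$, that equals $1$ for $\|w\|\le2\Theta/3$ and $0$ for $\|w\|\ge0.7\Theta$.

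To every birth except the initial one, attach the *guide*

$$\kappa\,\Theta^l\psi(s)\,\omega(w)\big(\tfrac12\|w\|^2-\langle u,w\rangle\big),\qquad w=(y-P)/\Theta^l,$$

where $\kappa$ is a small absolute constant. Set

$$F=\Phi+\sum\text{guides}+\frac\kappa6\sqrt{1+\|y\|^2}.$$

Near the junction of two moves, one well deepens at rate $2$ and nothing else changes. Hence $F$ is $C^\infty$.

Call $u=(u_1,\dots,u_S)$ *regular* if $\|u_k\|\ge0.9$ for all $k$, and

$$\|P_k-P_j\|\le1.1\Big(\sum_{j<i\le k}R_i^2\Big)^{1/2}\quad\text{for all }0\le j<k\le S.$$

In particular, regularity gives $\|u_k\|\le1.1$. Define the open cones

$$\mathcal C_k=\{(t,y):\langle u_k,y-P_{k-1}\rangle>\tfrac12\|y-P_{k-1}\|\}.$$

**Lemma 9** *Let $u$ be regular. At every time, the support of each well lies in the core of its parent. A well that changes during a move of level $l$ has depth at most $13b^{l+1}$. During Transfer($l$) and Growth($l$), the innermost well has depth at least $b^l$.*

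**Proof** Consider a copy of Cycle($l$) that starts with an innermost well centered at $P_j$. Until that well is removed, every later well in the stack has radius at most $\Theta^l$. Its center is within $1.1\Theta^l$ of some $P_k$ with $j\le k<j+b^l$. Since $b^l$ divides $j$,

$$\sum_{j<i<j+b^l}R_i^2\le\sum_{l'<l}b^{l-l'}\Theta^{2l'+2}\le4\Theta^{2l+1}.$$

Thus $\|P_k-P_j\|\le22\Theta^l$. All these supports lie within $24\Theta^l<\Theta^{l+1}/3$ of $P_j$, which proves the nesting.

The well passed to a copy of Cycle($l$) results from Birth($l+1$) followed by fewer than $b$ copies of Cycle($l$). The depths involved in this copy are therefore at most $\Theta^{l+1}+2b\ell_l\le13b^{l+1}$. The same bound is immediate for the initial birth.

At the start of Transfer($l$), the innermost depth is $1$ if $l=0$. Otherwise it is $\Theta^l+2b\ell_{l-1}\ge b^l$. ■

**Lemma 10** *For a suitable absolute $\kappa$ and every regular $u$, the following hold.*

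*(i) There is a decomposition*
$$F=\sum_{k=0}^SF^{(k)}-\sum_{k=1}^S\langle u_k,\phi_k\rangle,$$
*in which $F^{(k)}$ and $\phi_{k+1}$ depend only on $u_1,\dots,u_k$. For $k\ge1$, both vanish near every point outside $\mathcal C_k$. The $\phi_k$ have disjoint supports, and $\|\nabla^q\langle v,\phi_k\rangle\|\le C_q\|v\|$ for all $v$ and $q$.*

*(ii) $F(0)-\inf F\le CS$, $\|\nabla F(0)\|=1$, and $\|\nabla^qF\|\le C_q$ for every $q\ge2$.*

*(iii) $\|\nabla F(x)\|\ge c_0$ for every $x\notin\mathcal C_S$.*

*Here $c_0>0$ is absolute and $C_q$ depends only on $q$.*

**Proof of (i).** Let $\phi_k=\kappa\psi(s)\omega(w)w$, taken from the guide of the $k$-th level-$0$ birth. These functions occupy disjoint time intervals, and their derivative bounds follow from the formula.

Let $F^{(k)}$ consist of the following terms:

- the well created by the $k$-th level-$0$ birth;
- the wells created by higher-level births at the center $P_k$;
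- the quadratic parts of the guides centered at $P_k$.

Put $t$, the background and the square-root term in $F^{(0)}$. Depths do not depend on $u$, so $F^{(k)}$ and $\phi_{k+1}$ depend only on $u_1,\dots,u_k$.

For $k\ge1$, both are supported where $\|y-P_{k-1}-\rho u_k\|\le0.7\rho$ for some $\rho\in[1,R_k]$. This set is closed. At any of its points, $v=(y-P_{k-1})/\rho$ is nonzero and satisfies

$$2\langle u_k,v\rangle\ge\|v\|^2+0.81-0.49>\|v\|.$$

The set is therefore contained in $\mathcal C_k$.

**Proof of (ii).** For $t\le0$, we have $F=-t+\frac\kappa6\sqrt{1+\|y\|^2}$. For $t\ge0$, the total depth is at most $2t^*+1$, and the guides have disjoint supports and are bounded below by $-C$. This gives the first two claims.

Consider a move of level $l$. By Lemma 9, each of the at most two changing wells has depth at most $C\Theta^{2l}$. Each is thus $\Theta^{2l}$ times a function of $(s,y/\Theta^l)$ whose derivatives are bounded independently of $l$ and $D$. Its $q$-th derivative in $x$ is at most $C_q\Theta^{(2-q)l}$.

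Every other well is constant in time. Except for the background, it satisfies $H\le C\rho^2$, as it did when it last changed. By nesting, at most one of these wells is nonconstant near any given point. The guides are bounded by the same rescaling, and the square-root term has bounded derivatives. This proves the third claim. It also shows that

$$\|\nabla(F-\Phi)\|\le C\kappa.\tag{4}$$

**Proof of (iii).** Put $V=\sum H'(t)\,a$. Centers and radii move at bounded speed, so $|\partial_ta|\le C\|\nabla_ya\|$. By nesting, at most one well has $\nabla_ya\ne0$ at any point. Hence

$$|\partial_t\Phi-(1-V)|\le C\|\nabla_y\Phi\|.$$

It follows that $\|\nabla\Phi\|\ge c$ unless

$$\tfrac12\le V\le\tfrac32.\tag{5}$$

Assume (5). When only the background deepens, $V=2$, which is excluded. When $t\ge t^*$, condition (5) puts $x$ in the support of the last well, and hence in $\mathcal C_S$. Two cases remain.

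*Case I: $t$ is not in the middle third of a birth.* Exactly one well is deepening. Let $a,\rho,H$ refer to it, and let $\lambda\ge0$ be the rate at which it receives depth from its parent.

Condition (5) forces $a>0$. The parent's profile then equals $1$, and $V=2-(2+\lambda)(1-a)$. Thus $\frac1{2(2+\lambda)}\le1-a\le\frac34$. Using $\chi'\ge\chi(1-\chi)$, we obtain

$$\|\nabla_y\Phi\|\ge\frac{Ha(1-a)}\rho\ge\frac H{8\rho(2+\lambda)}.$$

In a move of level $l$, we have $\rho\le\Theta^{l+1}$. During a birth, $\lambda=0$ and $H\ge\Theta^l/3$. Indeed, in the last third the new well has depth at least $2\Theta^l\int_0^{2/3}\chi=\Theta^l/3$. In the first third, the parent has just completed Birth($l+1$) or Growth($l$).

During a transfer or a growth, Lemma 9 gives $H\ge b^l$ and $\lambda\le Cb^l/\Theta^l$. In every case, $\|\nabla\Phi\|\ge c$.

The constants so far do not depend on $\kappa$. By (4), we can fix $\kappa$ so small that all these lower bounds hold for $F$ as well, with $c$ halved.

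*Case II: $t$ is in the middle third of a birth.* Here $V=2(1-\chi(s))a_{\rm parent}+2\chi(s)a_{\rm new}$. By (5) and nesting, $a_{\rm parent}>0$ and $a_{\rm new}<1$.

For any birth except the initial one, this means $\|w\|<2\Theta/3$ and $\|w-u\|>1/3$. The guide contributes $\kappa(w-u)$ to $\nabla_yF$. The new well contributes a nonnegative multiple of $w-u$. The parent contributes a nonnegative multiple of $w$, and only where $\|w\|\ge\Theta/3>\|u\|$. The other wells contribute nothing. The component of $\nabla_yF$ along $w-u$ is therefore at least $\kappa/3-\kappa/6$.

In the initial birth, $a_{\rm new}<1$ implies $\|y\|>1$. The new well and the square-root term both contribute nonnegative multiples of $y$, so $\|\nabla_yF\|\ge\kappa/9$. ■

### E.1. Proof of Theorem 3

**Step 1) Random instances.** If $\|u_k\|<0.9$, redefine $F^{(k)}$ and $\phi_{k+1}$ to be zero. The dependence and support claims of Lemma 10(i) then hold for every $u$. For $\xi=(\xi_1,\dots,\xi_S)$, define

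$$F(x;\xi)=\sum_{k=0}^SF^{(k)}(x)-\sum_{k=1}^S\langle\xi_k,\phi_k(x)\rangle.$$

Draw independent $\theta_1,\dots,\theta_S\sim\mathcal N(0,I_D/D)$.

- For part (a), set $u_k=\theta_k$. Every call uses fresh, independent components $\xi_k\sim\mathcal N(\theta_k,mI_D/D)$. The oracle is unbiased, and its $q$-th derivative has variance at most $C_q^2m$.
- For part (b), set $m=n/10^4$. Client $i$ has fixed, independent components $\xi_k^i\sim\mathcal N(\theta_k,mI_D/D)$ and an exact oracle for $F(\cdot;\xi^i)$. Set $u_k=\frac1n\sum_i\xi^i_k$, so that the clients' functions average to $F$.

In both parts, the $u_k$ are independent centered Gaussians with covariance between $I/D$ and $1.0001\,I/D$.

Call the instance *valid* if $u$ is regular and, in part (b), $\|\xi_k^i-u_k\|\le\sqrt n$ for all $i,k$. By concentration of Gaussian norms, it is valid with probability at least $1-CnS^2e^{-cD}$. In a valid instance of part (b), every local Hessian has norm at most $C\sqrt n$.

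**Step 2) Scaling.** Replace each function $F(\cdot\,;\xi)$ by $(8\varepsilon r/c_0)F(\cdot/r\,;\xi)$. Choose

$$\text{(a)}\quad m=\frac{c\sigma_g^2}{\varepsilon^2},\quad r=\frac{C\sigma_g}\Lambda;\qquad\qquad\text{(b)}\quad r=\frac{C\sqrt n\,\varepsilon}\delta.$$

Let $S$ be the largest power of $b$ that is at most $c\Delta/(\varepsilon r)$. It exists by the hypotheses of the theorem, and

$$\text{(a)}\quad S\asymp\frac{\Lambda\Delta}{\varepsilon\sigma_g};\qquad\qquad\text{(b)}\quad S\asymp\frac{N_\delta}{\sqrt n}.\tag{6}$$

The gap is at most $C\varepsilon rS$. In part (a), the smoothness is at most $C\varepsilon/r$, and the two noise levels are at most $C\varepsilon\sqrt m$ and $C\varepsilon\sqrt m/r$. In part (b), the local Hessians have norm at most $\delta/2$. Every valid instance therefore satisfies Assumptions 1–3.

Moreover $S\le CL\Delta/\varepsilon^2$, so the condition on $d$ makes the instance valid with probability at least $0.95$.

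From now on we use unscaled coordinates. Say that a query *hits* $k$ if it lies in $\mathcal C_k$, and treat the output as a query in round $K+1$. On a valid instance, an output that does not hit $S$ has gradient norm at least $8\varepsilon$. Markov's inequality, applied to the gradient norm and to the cost, gives

$$\mathbb P(\text{the output hits }S\text{ and the cost is at most }8B)\ge0.7.\tag{7}$$

Fix the protocol's random coins so that (7) still holds. Where the protocol is undefined on invalid instances, extend it arbitrarily.

**Step 3) The cones are hit in order.** Let $\mathcal G_k$ be generated by $\theta_1,\dots,\theta_k$ and all sample components with index at most $k$. For $1\le k\le S$, let *execution $k$* be the run of the protocol with the truncated oracle

$$\sum_{j<k}F^{(j)}-\sum_{j\le k}\langle\xi_j,\phi_j\rangle.$$

Execution $0$ uses $F^{(0)}$, and execution $S+1$ is the real run. For $k\le S$, execution $k$ is $\mathcal G_k$-measurable. For $1\le k\le S$, let $r_k$ be the first round in which execution $k$ hits $k$, with $r_k=\infty$ if there is none. Set $r_0=1$.

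By Lemma 10(i), executions $k$ and $k+1$ agree up to and including the choice of queries in round $r_k$.

Let $E$ be the event that, for every $k\in\{1,\dots,S\}$, execution $k-1$ never hits $k$. The vector $u_k$ is independent of that execution and of $P_{k-1}$. Hence

$$\mathbb P(E^c)\le Sn(K+1)e^{-D/9}\le0.1.$$

Suppose that both $E$ and the event in (7) occur. This has probability at least $0.6$. Then $r_S\le K+1$. Also $r_{k-1}<r_k$ for every $k$, since otherwise execution $k-1$ would hit $k$. The real run thus agrees with execution $k$ through the queries of round $r_k$, and

$$1=r_0<r_1<\dots<r_S\le K+1.$$

In particular, $K\ge S$.

Let *stage $k$* consist of rounds $r_{k-1},\dots,r_k-1$ of execution $k$. Put $\beta=32B/S$. Put $\tau=\lceil4K/S\rceil\le5K/S$ in part (a), and $\tau=1$ in part (b). Call stage $k$ *cheap* if all of the following hold:

- $r_{k-1}<r_k<\infty$;
- the stage costs at most $\beta$ bits;
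- in part (a), the stage lasts at most $\tau$ rounds.

On the event above, at most $S/4$ stages exceed the bit budget and at most $S/4$ exceed the time budget. So at least $S/2$ stages are cheap. Taking expectations, some $k$ satisfies

$$\mathbb P(\text{stage }k\text{ is cheap})\ge0.3.\tag{8}$$

**Step 4) One stage is an estimation problem.** Fix this $k$ and condition on $\mathcal G_{k-1}$. This fixes $P_{k-1}$, $r_{k-1}$ and every client's state at the start of the stage. It leaves the law of $\theta_k$ unchanged.

In part (a), let $X_i$ be the $k$-th components of client $i$'s next $\tau$ samples, and stop the stage after $\tau$ rounds. In part (b), let $X_i=\xi_k^i$. In both parts, client $i$'s oracle answers are determined by its queries and by $X_i$.

Let $\Pi$ record the messages of this stopped run in order, listing the messages within a step by sender. At the first message that would take the cost above $\beta$, record only its sender, its round and whether it starts a new step, and then stop.

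Each value of $\Pi$ imposes a separate condition on each $X_i$, so its level sets are product sets. The recorded messages can be written with at most $2\beta$ symbols, using two digits and two separators. Thus $\Pi$ takes at most $e^h$ values, where $h=3\beta+\ln(6nK)$.

If the stage is cheap, some client computes from $(X_i,\Pi)$ a query for which $v=y-P_{k-1}$ satisfies $\langle u_k,v\rangle>\|v\|/2$. Then $\langle\theta_k,v\rangle>\|v\|/4$, unless $\|u_k-\theta_k\|>1/4$. The latter event is impossible in part (a) and has probability at most $0.0016$ in part (b).

If the hypotheses of Lemma 6 held with $Q=K+1$, the stage would therefore be cheap with probability below $0.1$, contradicting (8). The condition $\tau\le c_1m$ follows from the upper bound on $K$ in part (a), and from $n\ge C$ in part (b). The condition $\ln(2nQ)\le c_1D$ follows from the assumption on $d$. Hence the remaining hypothesis fails, that is, $h\tau>c_1Dm$.

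Since $\tau\ln(6nK)\le c_1mD/2$, we obtain $\beta\tau\ge c_1Dm/6$. Therefore

$$B\ge\frac{c\,dSm}\tau.$$

In part (a), this gives $KB\ge c\,dS^2m$. In part (b), it gives $B\ge c\,dnS$. Substituting (6) proves both claims. ■

### E.2. Proof of Corollary 4 and of the extensions

Under the hypotheses, $\Lambda=\sigma_h\asymp\bar L$. The first formula combines Corollary 2 with Theorem 3. If $N_\delta<C\sqrt n$, the term $\sqrt nN_\delta$ is absorbed by $n$ and part (b) is not needed.

For identical clients, apply Corollary 2 to only $n'=\min\{n,\lceil CN\sigma_g/(\varepsilon K)\rceil\}$ clients. The condition on $K$ still holds. Since $\sigma_g/\varepsilon\le N$ and $K\le N^2$, we have $n'=\mathcal O(N^2/K)$, which removes the additive term. ■

**Higher-order bounds.** In part (a), for $q\ge2$, the $q$-th derivative of the scaled function has norm at most $C_q\varepsilon r^{1-q}$. Its noise has root mean square at most $C_q\sigma_gr^{1-q}$. Finitely many fixed positive bounds on these quantities can all be met by one sufficiently large $r$ that does not depend on $\varepsilon$. Then $S\asymp\varepsilon^{-1}$ and $m\asymp\varepsilon^{-2}$, and the proof gives $KB=\Omega(d\varepsilon^{-4})$ for $K\le cSm$.

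**Two-point oracles.** Suppose that a call returns the stochastic gradients at two points for the same sample, and that

$$\mathbb E\|\nabla f_i(x';\xi)-\nabla f_i(x;\xi)\|^2\le\bar L^2\|x'-x\|^2.$$

The gradient difference satisfies (2), which is the only property of $Z_i$ used in Appendix D. Conversely, the instance of part (a) with $L=\sigma_h=\bar L/2$ satisfies this smoothness condition. Allowing two points per call only doubles the number of queries in Steps 3 and 4. For identical clients, $KB^*(K)=\tilde\Theta(d\bar L^2\Delta^2/\varepsilon^4)$ therefore holds in this model too, in the range given by Corollary 4. ■
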